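# Sharp Dependence on the Cover in the Worst-Case Error of Overlapping Domain Decomposition for the Dual Rudin–Osher–Fatemi Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tai, Wang, and Yang proved that parallel and successive subspace correction for the dual Rudin–Osher–Fatemi model converge like $Cn^{-1/2}$, uniformly in the image, with $C$ of order $\delta^{-1}$ for overlap $\delta$. We determine how far this estimate can be improved. For a cover of a square, let $\rho(x)$ be the largest distance from $x$ to the complement of a subdomain, and put $A=\int\rho^{-2}$. Suppose that the color classes have no small holes and that $A$ exceeds an absolute constant. For regularization parameter $\lambda$, relaxation parameter $\alpha$, and initial energy error at most $Z\le\lambda^2A$, the worst squared error after $n$ iterations is then $\min\{Z,\lambda^2A/(\alpha n)\}$, up to factors depending only on the multiplicity of the cover. The upper bound uses the standard distance-based partition of unity. The lower bound, whose image and initial guess depend on $n$, holds for every partition of unity, every choice of local minimizers, and every finite-dimensional coarse space. For square subdomains of side $H$, the factor $\delta^{-1}$ can therefore be replaced by $(\delta H)^{-1/2}$ and by nothing of smaller order.

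**Key words.** Rudin–Osher–Fatemi model, dual formulation, overlapping domain decomposition, lower bound, coarse space, quasihyperbolic metric

**AMS subject classifications.** 68U10, 65M55, 65K15

## 1. Introduction

The Rudin–Osher–Fatemi (ROF) model [16] denoises an image $g\in L^2(\Omega)$ by minimizing $\lambda TV(u)+\frac12\|u-g\|^2$, where $\lambda>0$ and $\|\cdot\|$ is the $L^2(\Omega)$ norm. Its dual problem [3, 4] is

$$\min_{\mathbf p\in K}\big\{D(\mathbf p):=\|g-\lambda\operatorname{div}\mathbf p\|^2\big\},\qquad K=\{\mathbf p\in H_0(\operatorname{div};\Omega):|\mathbf p|\le1\}.\tag{1.1}$$

Any minimizer $\mathbf p^*$ gives the restored image $u^*=g-\lambda\operatorname{div}\mathbf p^*$. For iterates $\mathbf p^n\in K$, write $u^n=g-\lambda\operatorname{div}\mathbf p^n$ and $\zeta^n=D(\mathbf p^n)-D(\mathbf p^*)$. Then $\|u^n-u^*\|^2\le\zeta^n$.

Building on Tai's constraint decomposition [17], Chang, Tai, Wang, and Yang [4] split $K$ by a partition of unity and obtained a parallel (PSC) and a successive (SSC) subspace correction method. For overlap $\delta$ and relaxation parameter $\alpha$, they proved

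$$\|u^n-u^*\|^2\le\frac Cn\Big(\frac{\zeta^0}{\alpha^2}+\frac{\lambda^2|\Omega|}{\alpha\delta^2}\Big),\tag{1.2}$$

where $C$ depends on the coloring and on the shape of the partition functions. They also proposed adding a coarse mesh correction. The closest related work falls into three groups.

- *Upper bounds.* For a finite element additive Schwarz method, Park [14] showed that the energy error decays geometrically down to a level of order $|\Omega|/\delta^2$. The analyses of Park [13] and of Hilb and Langer [9] give a geometric phase followed by a $1/n$ phase. For nonoverlapping pixel decompositions, Lee and Park [11] obtained a constant proportional to the interface length, and an accelerated method.
- *Linear problems.* For two-level Schwarz preconditioners, the dependence $H/\delta$ on the subdomain size and the overlap is due to Dryja and Widlund [5]. Brenner [2] proved that it is sharp.
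- *One-sweep estimates.* Park [15] recently found an identity for the worst contraction factor of one SSC sweep in composite quadratic optimization. That factor does not determine the error after $n$ sweeps when there is no uniform contraction.

We know of no published lower bound to set against (1.2). We give one for covers of a square whose color classes have no small holes, and we match it by an upper bound. Apart from the multiplicity, the cover enters through a single number $A$, defined in (2.1), which must exceed an absolute constant.

For a checkerboard, $A$ is comparable to $|\Omega|/(\delta H)$. For any cover without redundant subdomains, $A$ is at least proportional to their number. If only two colors are used and no subdomain reaches across the square, then $A=\infty$ and there is no uniform rate at all.

The slow images consist of thin winding channels whose edges saturate the dual constraint. Several ingredients have precedents. Long chains underlie the classical lower bounds for first-order methods [12]. High-contrast channels are a known obstacle for coarse spaces in elliptic problems [6]. Exact solutions built from calibrating fields are standard [1], and packings by disjoint annuli appear in [8]. The upper bound is a small refinement of the arguments in [4, 9]. Our main contribution is a construction that attains it on an arbitrary cover of the above kind.

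Section 2 describes the algorithms. Section 3 states and proves the main results. Section 4 treats the checkerboard, including examples that start from zero, and section 5 concludes.

## 2. Overlapping domain decomposition algorithms

### 2.1. The cover

Let $\Omega=(0,L)^2$. Finitely many connected open subdomains cover $\Omega$, up to a null set. They are grouped into color classes $\Omega_1,\dots,\Omega_{M_c}$, each a union of disjoint subdomains and none equal to $\Omega$. Let $N_0$ be the largest number of subdomains containing one point. Define

$$\rho_j(x)=\operatorname{dist}(x,\Omega\setminus\Omega_j),\qquad \rho=\max_j\rho_j,\qquad A=\int_\Omega\frac{dx}{\rho(x)^2}\in(0,\infty].\tag{2.1}$$

Thus $A$ is the area of $\Omega$ in the smallest of the quasihyperbolic metrics $|dx|/\rho_j$ (cf. [7]), with $\partial\Omega$ not counted as boundary. The lower bound uses the following hypothesis.

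**(H)** *No small holes.* Every point of $\Omega\setminus\Omega_j$ lies on a continuous curve in $\Omega\setminus\Omega_j$ of diameter at least $L/2$.

This holds for the usual strips and boxes, and whenever each $\Omega\setminus\Omega_j$ is path connected with diameter greater than $L/2$. It requires no regularity of the subdomain boundaries.

Let $V_j$ be the closure of $C_0^\infty(\Omega_j)^2$ in $H(\operatorname{div};\Omega)$. Its elements and their divergences vanish a.e. outside $\Omega_j$. A *partition of unity* is a family of Lipschitz functions $\theta_j\ge0$ with $\sum_j\theta_j=1$ and $\theta_j=0$ on $\Omega\setminus\Omega_j$. Put

$$K_j=\{\mathbf q\in H_0(\operatorname{div};\Omega):|\mathbf q|\le\theta_j\},\qquad\mathcal E=\sum_j\|\nabla\theta_j\|^2.$$

**Lemma 2.1.**

(a) *We have $K_j\subset V_j$.*

(b) *The following are equivalent: $A<\infty$; $\inf\rho>0$; a partition of unity exists. In that case the standard choice [18] $\theta_j=\rho_j/\sum_i\rho_i$ satisfies $\mathcal E\le4N_0^2A$.*

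*Proof.* (a) Let $\mathbf q\in K_j$ and $\eta_\varepsilon=\min\{1,(\theta_j/\varepsilon-1)_+\}$. Approximating $\mathbf q$ by fields in $C_0^\infty(\Omega)^2$ shows that $\eta_\varepsilon\mathbf q\in V_j$. Since $|\nabla\eta_\varepsilon\cdot\mathbf q|\le2|\nabla\theta_j|1_{\{\varepsilon<\theta_j<2\varepsilon\}}$, the fields $\eta_\varepsilon\mathbf q$ converge in $H(\operatorname{div};\Omega)$, and their limit is $\mathbf q$.

(b) Use $\rho(y)\le\rho(x)+|y-x|$ on a quarter disc of radius $L/2$ at $x$. This shows that $A=\infty$ if $\inf\rho=0$, and the converse is clear. Given a partition of unity, at each $x$ some $\theta_j(x)\ge1/N_0$, so $\rho(x)\ge1/(N_0\max_j\|\nabla\theta_j\|_\infty)$. Conversely, if $\inf\rho>0$, the standard choice satisfies $|\nabla\theta_j|\le(1_{\Omega_j}+N_0\theta_j)/\rho$. Hence $\sum_j|\nabla\theta_j|^2\le4N_0^2/\rho^2$. ∎

### 2.2. The algorithms

Both methods of [4] start from $\mathbf p^0\in K$ and compute

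$$\mathbf z_j^n\in\operatorname*{arg\,min}_{\mathbf z\in K_j-\theta_j\mathbf p^n}D(\mathbf p_j^n+\mathbf z),\quad1\le j\le M_c,\qquad\mathbf p^{n+1}=\mathbf p^n+\alpha\sum_j\mathbf z_j^n.\tag{2.2}$$

They differ in the base points $\mathbf p_j^n$.

---

**Algorithm I (PSC).** Take $0<\alpha\le1/N_0$ and $\mathbf p_j^n=\mathbf p^n$.

**Algorithm II (SSC).** Take $0<\alpha\le1$ and $\mathbf p_j^n=\mathbf p^n+\alpha\sum_{i<j}\mathbf z_i^n$.

---

The range for PSC contains the range $(0,1/M_c]$ used in [4]. The minimizers in (2.2) need not be unique, and any choice is allowed. Our lower bounds apply to a larger class of iterations.

**Definition 2.2.** Let $\alpha>0$, and let $V_0\subset H_0(\operatorname{div};\Omega)$ be a subspace, called the coarse space. An *$\alpha$-descent run* is a sequence $\mathbf p^k\in K$ with

$$\mathbf p^{k+1}=\mathbf p^k+\sum_{j=0}^{M_c}\mathbf e_j^k,\qquad\mathbf e_j^k\in V_j,$$

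such that

(i) $\lambda^2\sum_{j\ge1}\|\operatorname{div}\mathbf e_j^k\|^2\le\alpha\big(D(\mathbf p^k)-D(\mathbf p^{k+1})\big)$;

(ii) for $j\ge1$, each $\mathbf e_j^k$ is a difference of two elements of $K$ of energy at most $D(\mathbf p^0)$.

**Proposition 2.3.** *In Algorithms I and II, put $y_j=\lambda\operatorname{div}\mathbf z_j^n$ and $\Delta_j=D(\mathbf p_j^n)-D(\mathbf p_j^n+\mathbf z_j^n)$. Then*

$$\Delta_j\ge\|y_j\|^2,\qquad\zeta^n-\zeta^{n+1}\ge\alpha\sum_j\Delta_j.\tag{2.3}$$

*Both algorithms generate $\alpha$-descent runs. This remains true if each iteration is followed by a feasible correction from $V_0$ that does not increase $D$.*

*Proof.* All the points involved lie in $\sum_jK_j\subset K$. Let $u_j=g-\lambda\operatorname{div}\mathbf p_j^n$. The function $t\mapsto\|u_j-ty_j\|^2$ on $[0,1]$ is minimal at $t=1$, so $(u_j,y_j)\ge\|y_j\|^2$. Hence $\Delta_j=2(u_j,y_j)-\|y_j\|^2\ge\|y_j\|^2$.

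For SSC, the second inequality in (2.3) follows from convexity. For PSC,

$$\zeta^n-\zeta^{n+1}=\alpha\sum_j\big(\Delta_j+\|y_j\|^2\big)-\alpha^2\Big\|\sum_jy_j\Big\|^2,$$

and $\|\sum_jy_j\|^2\le N_0\sum_j\|y_j\|^2$. Now take $\mathbf e_j^n=\alpha\mathbf z_j^n=(\mathbf p_j^n+\alpha\mathbf z_j^n)-\mathbf p_j^n$ in Definition 2.2. ∎

*Remark 2.1.* The same argument covers Schwarz methods that minimize over $(\mathbf p+V_j)\cap K$, as in [14], with $\alpha\le1/M_c$ in the additive case. These need no partition of unity, so they are defined even when $A=\infty$.

## 3. Analysis of the worst-case error

### 3.1. Main results

**Theorem 3.1 (lower bound).** *There is an absolute constant $c_0>0$ with the following property. Assume (H) and $2^{13}\le A\le\infty$. Let $\lambda,\alpha>0$, let $n\ge1$ and $m_0\ge0$ be integers, and let $Z>0$ be a finite number with*

$$Z\le\frac{c_0\lambda^2A}{N_0(1+\alpha n)}.\tag{3.1}$$

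*Then there is an image $g\in L^\infty(\Omega)$ such that, for every coarse space $V_0$ of dimension at most $m_0$, some $\mathbf p^0\in K$ has $\zeta^0\le Z$ and every $\alpha$-descent run from $\mathbf p^0$ satisfies*

$$\|u^n-u^*\|^2\ge Z/39.$$

The image is fixed before the coarse space, so $V_0$ may be adapted to it. The constant $c_0$ does not depend on $m_0$.

**Theorem 3.2 (upper bound).** *Let $C_\alpha=1+\alpha^2N_0^2$. For every partition of unity, every $g\in L^2(\Omega)$, and every $\mathbf p^0\in K$, Algorithms I and II satisfy*

$$\|u^n-u^*\|^2\le\zeta^n\le\max\Big\{e^{-\alpha n/(16C_\alpha)}\zeta^0,\ \frac{128\,C_\alpha\lambda^2\mathcal E}{\alpha n}\Big\}.$$

For either algorithm, let $W_n(Z)$ be the supremum of $\|u^n-u^*\|^2$ over all $g\in L^2(\Omega)$, all $\mathbf p^0\in K$ with $\zeta^0\le Z$, and all choices in (2.2).

**Corollary 3.3.** *Assume (H) and $2^{13}\le A<\infty$, and use the standard partition of unity. For $n\ge1$ and $0<Z\le\lambda^2A$,*

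$$\frac c{N_0}\min\Big\{Z,\frac{\lambda^2A}{\alpha n}\Big\}\le W_n(Z)\le1024\,N_0^4\min\Big\{Z,\frac{\lambda^2A}{\alpha n}\Big\},$$

*where $c>0$ is absolute. The same bounds hold for the worst energy error. The lower bound holds for every partition of unity.*

**Corollary 3.4.**

(a) *If each of the $m_T$ subdomains contains a point that lies in no other, then $A\ge\pi m_T/64$.*

(b) *Suppose that $N_0\le2$ and that no subdomain has a closure meeting two opposite sides of $\Omega$. Then $A=\infty$. If (H) also holds, the conclusion of Theorem 3.1 is valid for every $n$ and every $Z>0$.*

*Remark 3.1.* By (a), under (H) the worst-case constant grows at least linearly with the number of irredundant subdomains, whatever their shapes and overlaps. By Lemma 2.1(b) and Theorem 3.1, the Lipschitz partition assumed in [4] is necessary under (H): if none exists, no descent method converges uniformly over the data. Part (b) applies, for example, to red–black covers whose overlaps pinch off at the cross points.

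*Remark 3.2.* Multiplying $g$ and $\lambda$ by the same positive factor, or adding a constant to $g$, does not change the admissible runs. The images in Theorem 3.1 can thus be given values in $[0,1]$ by taking $\lambda$ small. They depend on $n$, and the theorem makes no claim about one fixed image as $n\to\infty$.

### 3.2. Useful lemmas

We first choose the sites of the channels.

**Lemma 3.5.** *Let $A\ge2^{13}$, and let $B\le A$ be positive and finite. There is a finite set $\mathcal X\subset\Omega$ with $\#\mathcal X\ge2^{-20}B$, and there are radii $r(x)\in[\rho(x),L/64]$, such that the open balls $B_x=B(x,16r(x))$ have these properties:*

(a) *distinct balls of equal radius are disjoint;*

(b) *the diameters of the smaller balls that meet $B_x$ add up to at most $r(x)$.*

*Proof.* For $k\ge6$ put $r_k=2^{-k}L$ and $X_k=\{r_k/2<\rho\le r_k\}$. Let $Y_k$ be a maximal $32r_k$-separated subset of $X_k$, and set $r(x)=r_k$ on $Y_k$. The balls $B(x,32r_k)$, $x\in Y_k$, cover $X_k$, so

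$$\int_{X_k}\rho^{-2}\le2^{12}\pi\,\#Y_k.$$

The set $\{\rho>L/64\}$ contributes at most $2^{12}\le A/2$ to $A$. Hence finitely many of the $X_k$ contribute at least $B/4$. Keeping the best residue class of $k$ modulo 8, we obtain a finite union $Y$ of sets $Y_k$ with $\#Y\ge B/(2^{17}\pi)$. It satisfies (a).

For $x\in Y$ let $S(x)$ be the sum in (b). If a smaller ball $B_{x'}$ meets $B_x$, then $|x-x'|\le17r(x)$. Since $17\sqrt3<32$, at most two points $x$ of each scale can satisfy this for a given $x'$. Therefore

$$\sum_{x\in Y}\frac{S(x)}{r(x)}\le64\,\#Y\sum_{i\ge1}2^{-8i}<\tfrac12\#Y.$$

Take $\mathcal X=\{x\in Y:S(x)\le r(x)\}$. ∎

An *$h$-channel* is a simple $C^{1,1}$ arc $\Gamma$, of length $\ell_\Gamma$ and curvature $|\kappa|\le1/(5h)$, such that each point of its open $5h$-neighborhood has a unique nearest point on $\Gamma$. In that neighborhood, let $d$ be the distance to $\Gamma$, and let $\sigma\in[0,\ell_\Gamma]$ be the arclength parameter of the nearest point.

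Apart from two half discs at the ends, the neighborhood has normal coordinates $\Gamma(\sigma)+\tau\mathbf N(\sigma)$, with area element $(1-\kappa\tau)\,d\sigma\,d\tau$. Put $E_\Gamma=\{d<3h\}$.

**Lemma 3.6.** *Assume (H), let $A$ and $B$ be as in Lemma 3.5, and let $J\ge2$ be an integer. There is $\ell_0>0$ such that, for all sufficiently small $h$, there is a finite family of $h$-channels, with disjoint $5h$-neighborhoods compactly contained in $\Omega$, satisfying:*

(a) *$\ell_\Gamma\ge\ell_0$ for every $\Gamma$, and $\sum_\Gamma h/\ell_\Gamma\ge2^{-30}B/J^2$;*

(b) *for every $j$, the oscillation of $\sigma$ on each component of $E_\Gamma\cap\Omega_j$ is at most $27\ell_\Gamma/J$.*

*Proof.* **Annuli.** Take $\mathcal X$ from Lemma 3.5. For each $x\in\mathcal X$ and each $j$, hypothesis (H) gives a path $\gamma_{x,j}$ in $\Omega\setminus\Omega_j$ that starts at distance less than $2r(x)$ from $x$ and ends at distance at least $L/4\ge16r(x)$ from $x$.

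Choose an open square $\Omega'\Subset\Omega$, concentric with $\Omega$ and of side greater than $L/2$, that contains $\mathcal X$ and all these paths. Choose $\eta>0$ so that the paths are at distance at least $2\eta$ from $\partial\Omega'$, and so that $\eta\le r(x)/(5M_c)$ for all $x\in\mathcal X$.

Fix $x$ and write $r=r(x)$. Let $s$ be the larger of the distances from $x$ to the nearest vertical side and to the nearest horizontal side of $\Omega'$. A circle about $x$ of radius $a\le L/4$ can meet only these two sides. If $a\notin[s,\sqrt2s]$, its intersection with $\Omega'$ is either the whole circle or a single arc containing a quarter circle.

The interval $[s,\sqrt2s]$ misses one of $[2r,4r]$ and $[8r,16r]$. Call that one $[R,2R]$. Every $\gamma_{x,j}$ crosses the annulus $R\le|y-x|\le2R$.

**Rings.** Divide this annulus into rings $a<|y-x|<a+w$ of width $w=10hJ$. Each $\gamma_{x,j}$ has a subpath crossing a given ring: end it when it first reaches radius $a+w$, and start it at its last earlier visit to radius $a$. For different rings these parameter intervals do not overlap.

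By uniform continuity, the number of such subpaths of diameter greater than $\eta/4$ is bounded independently of $h$. Discard their rings. Discard also the rings that meet a smaller ball $B_{x'}$. By Lemma 3.5(b), there are at most $R/(2w)+2\#\mathcal X$ of those. For small $h$, at least $R/(4w)$ rings remain. By Lemma 3.5(a), the remaining rings of all the centers are pairwise disjoint.

**Channels.** Fix a remaining ring, and intersect its inner circle with $\Omega'$. If the result is the whole circle, remove the midpoint of the largest gap between the starting points of the $M_c$ subpaths. In either case we have an open arc that contains these starting points, at arc distance at least $2\eta$ from its ends.

Trim a length $\eta$ from each end. The resulting angular interval $[\omega_0,\omega_1]$ has length between $1$ and $2\pi-2\eta/a$. All $M_c$ subpaths lie in the corresponding sector of the closed ring.

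Take the $J$ circular arcs of radii $a+(10i-5)h$, $1\le i\le J$, over $[\omega_0,\omega_1]$, and call them lanes. Join consecutive lanes, at alternate ends, by semicircles of radius $5h$ lying outside the sector. This gives a $C^{1,1}$ arc $\Gamma$.

For small $h$, its $5h$-neighborhood is tiled without overlap by $J$ annular sectors, by half discs of radius $10h$ at the turns, and by two half discs of radius $5h$ at the ends. Thus $\Gamma$ is an $h$-channel. The neighborhood lies in the ring and within distance $w+10h$ of $\Omega'$, so it is compactly contained in $\Omega$.

We have $JR\le\ell_\Gamma\le J(4\pi R+5\pi h)\le15JR$. Each center therefore contributes at least

$$\frac R{40hJ}\cdot\frac h{15JR}=\frac1{600J^2}$$

to the sum in (a). This proves (a).

Let $U$ be a component of $E_\Gamma\cap\Omega_j$. Suppose that the interval $\sigma(U)$ contained the parameter interval of a whole lane. Then $U$ would contain a path crossing the sector from the ray $\omega_0$ to the ray $\omega_1$. That path would meet the subpath of $\gamma_{x,j}$ crossing the same sector radially. This is impossible, because $\gamma_{x,j}$ avoids $\Omega_j$. Hence $\sigma(U)$ has length at most $8\pi R+5\pi h\le27R\le27\ell_\Gamma/J$. ∎

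### 3.3. Proof of Theorem 3.1

Set $J=\lceil1100\sqrt{N_0(1+\alpha n)}\rceil$. If $c_0$ is a sufficiently small absolute constant, (3.1) allows us to choose a finite $B\le A$ with

$$Q:=\frac Z{13\lambda^2}\le\frac{2^{-31}B}{J^2}.\tag{3.2}$$

Apply Lemma 3.6 with $h$ so small that also $9\pi h\le\ell_0$ and $m_0h/\ell_0\le2^{-31}B/J^2$. Then

$$|E_\Gamma|=6h\ell_\Gamma+9\pi h^2\le7h\ell_\Gamma.$$

*Step I. The image.* Let $\beta$ be the continuous piecewise linear function that vanishes outside $[1,4]$, equals one on $[2,3]$, and is linear on $[1,2]$ and $[3,4]$. Near each channel define

$$\chi=\min\{1,(3-d/h)_+\},\qquad\mathbf b=\beta(d/h)\nabla d,$$

and extend both by zero. They are Lipschitz and compactly supported. Moreover, $\mathbf b\in K$ and $\mathbf b\cdot\nabla\chi=-|\nabla\chi|$. Set

$$g=\Lambda\chi+\lambda\operatorname{div}\mathbf b,\qquad\Lambda=17nM_c\lambda/\ell_0.$$

For $\mathbf p\in K$, integration by parts gives

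$$D(\mathbf p)-D(\mathbf b)=\lambda^2\|\operatorname{div}(\mathbf p-\mathbf b)\|^2+2\lambda\Lambda\int_\Omega\big(|\nabla\chi|+\mathbf p\cdot\nabla\chi\big).\tag{3.3}$$

The integrand is nonnegative. Thus $\mathbf b$ is a minimizer and $u^*=\Lambda\chi$.

*Step II. The initial guess.* For a channel of length $\ell$ with unit tangent $\mathbf T$, put

$$\mathbf v_\Gamma=1_{\{d<h\}}\sin(\pi\sigma/\ell)\,\mathbf T(\sigma),\qquad f_\Gamma=\ell^{-1}\cos(\pi\sigma/\ell),\qquad\phi_\Gamma=1_{E_\Gamma}\chi f_\Gamma.$$

Testing against smooth functions in normal coordinates shows that $\mathbf v_\Gamma\in H_0(\operatorname{div};\Omega)$. Its divergence is $\pi f_\Gamma/(1-\kappa\tau)$ for $0<\sigma<\ell$, $|\tau|<h$, and zero elsewhere. Consequently

$$(\phi_\Gamma,\operatorname{div}\mathbf v_\Gamma)=\frac{\pi h}\ell,\qquad\|\operatorname{div}\mathbf v_\Gamma\|^2\le\frac{13h}\ell,\qquad\|\phi_\Gamma\|^2\le\frac{7h}\ell.$$

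Given $V_0$, consider the polytope of coefficients $a_\Gamma\in[-1,1]$ for which $\sum_\Gamma a_\Gamma\phi_\Gamma$ is orthogonal to $\operatorname{div}V_0$. At an extreme point, all but at most $m_0$ of the coefficients are $\pm1$. There $\sum a_\Gamma^2h/\ell_\Gamma\ge2^{-31}B/J^2$. By (3.2), we can scale the coefficients down so that this sum equals $Q$.

With $\phi=\sum a_\Gamma\phi_\Gamma$ and $\mathbf v=\sum a_\Gamma\mathbf v_\Gamma$, we get

$$\phi\perp\operatorname{div}V_0,\qquad(\phi,\operatorname{div}\mathbf v)=\pi Q,\qquad\|\phi\|^2\le7Q,\qquad\|\operatorname{div}\mathbf v\|^2\le13Q.\tag{3.4}$$

Let $\mathbf p^0=\mathbf b+\mathbf v$. Both $\mathbf b$ and $\nabla\chi$ vanish wherever $\mathbf v\ne0$. Hence $\mathbf p^0\in K$, and (3.3) gives $\zeta^0\le13\lambda^2Q=Z$.

*Step III. Local corrections barely change the component along $\phi$.* On each component of $E_\Gamma\cap\Omega_j$, let $\psi_j$ be the constant value that $a_\Gamma f_\Gamma$ takes at one chosen point of the component. Put $\psi_j=0$ elsewhere. Then $|\psi_j|\le1/\ell_0$.

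By Lemma 3.6(b), $|a_\Gamma f_\Gamma-\psi_j|\le27\pi|a_\Gamma|/(J\ell_\Gamma)$ on $E_\Gamma\cap\Omega_j$. Each point lies in at most $N_0$ classes, so

$$\sum_j\|\phi-\chi\psi_j\|_{L^2(\Omega_j)}^2\le\frac{7(27\pi)^2N_0Q}{J^2}.\tag{3.5}$$

A segment in $\Omega_j$ either stays in one component of some $E_\Gamma\cap\Omega_j$ or meets $\{\chi=0\}$. It follows that $\chi\psi_j$ is locally Lipschitz in $\Omega_j$, with bounded gradient $\psi_j\nabla\chi$. For $\mathbf e\in C_0^\infty(\Omega_j)^2$, and by density for all $\mathbf e\in V_j$,

$$(\phi,\operatorname{div}\mathbf e)=\int_{\Omega_j}(\phi-\chi\psi_j)\operatorname{div}\mathbf e-\int_{\Omega_j}\psi_j\nabla\chi\cdot\mathbf e.\tag{3.6}$$

Apply (3.6) to the corrections $\mathbf e_j^k$, with $k<n$ and $j\ge1$, of an $\alpha$-descent run. Summing condition (i) of Definition 2.2 gives $\sum_{k,j}\|\operatorname{div}\mathbf e_j^k\|^2\le13\alpha Q$. By (3.5) and the Cauchy–Schwarz inequality, the absolute values of the first integrals in (3.6) add up to at most

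$$27\pi\sqrt{91\,\alpha nN_0}\;Q/J\le\pi Q/4.$$

By condition (ii), $\nabla\chi\cdot\mathbf e_j^k$ is the difference of two of the nonnegative integrands in (3.3). Each of these has integral at most $\zeta^0/(2\lambda\Lambda)$. The absolute values of the second integrals therefore add up to at most

$$\frac{nM_c\zeta^0}{\ell_0\lambda\Lambda}\le\frac{13Q}{17}\le\frac{\pi Q}4.$$

Coarse corrections contribute nothing, by (3.4). Thus $(\phi,\operatorname{div}(\mathbf p^n-\mathbf b))\ge\pi Q/2$, and

$$\|u^n-u^*\|^2=\lambda^2\|\operatorname{div}(\mathbf p^n-\mathbf b)\|^2\ge\lambda^2\frac{(\pi Q/2)^2}{7Q}\ge\frac{\lambda^2Q}3=\frac Z{39}.\qquad∎$$

### 3.4. The upper bound and the corollaries

*Proof of Theorem 3.2.* We follow the scheme of [4, 9], but estimate $\nabla\theta_j$ in $L^2$ and the dual error in $L^\infty$. Use the notation of Proposition 2.3 and its proof, and put

$$S=\sum_j\Delta_j,\qquad w=u^n-u^*,\qquad w_j=\lambda\operatorname{div}\big(\theta_j(\mathbf p^*-\mathbf p^n)\big).$$

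Then $\sum_jw_j=w$ and $2(u^n,w)=\zeta^n+\|w\|^2$. Since $|\mathbf p^*-\mathbf p^n|\le2$,

$$T:=\sum_j\|w_j\|^2\le2\|w\|^2+8\lambda^2\mathcal E.$$

For $0\le t\le1$, the field $t\theta_j(\mathbf p^*-\mathbf p^n)$ is admissible in (2.2). Hence $\Delta_j\ge2t(u_j,w_j)-t^2\|w_j\|^2$.

In PSC we have $u_j=u^n$, and in SSC we have $u_j=u^n-\alpha\sum_{i<j}y_i$. The bounded multiplicity and (2.3) give $\sum_{i,j}|(y_i,w_j)|\le N_0\sqrt{ST}$. In both cases, therefore,

$$S\ge t(\zeta^n+\|w\|^2)-2t\alpha N_0\sqrt{ST}-t^2T.$$

Use $2t\alpha N_0\sqrt{ST}\le S+t^2\alpha^2N_0^2T$. For $t\le1/(2C_\alpha)$ this yields

$$2S\ge t\zeta^n-8C_\alpha\lambda^2\mathcal E\,t^2.$$

Take $t=(2C_\alpha)^{-1}\min\{1,\zeta^n/(8\lambda^2\mathcal E)\}$. By (2.3),

$$\zeta^{n+1}\le\zeta^n-\frac\alpha{8C_\alpha}\,\zeta^n\min\Big\{1,\frac{\zeta^n}{8\lambda^2\mathcal E}\Big\}.$$

Each step thus either multiplies the energy error by at most $e^{-\alpha/(8C_\alpha)}$, or increases its reciprocal by at least $\alpha/(64C_\alpha\lambda^2\mathcal E)$. One of these alternatives occurs in at least half of the first $n$ steps, which proves the theorem. ∎

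*Proof of Corollary 3.3.* For the lower bound, apply Theorem 3.1 to the smaller of $Z$ and the right side of (3.1). For the upper bound, combine Theorem 3.2 with $\zeta^n\le Z$, Lemma 2.1(b), $C_\alpha\le2N_0^2$, and $e^{-s}\le1/s$. ∎

*Proof of Corollary 3.4.* (a) Let $x_i$ lie only in the subdomain $U_i$, and put $r_i=\rho(x_i)$. Then $B(x_i,r_i)\cap\Omega\subset U_i$, so this ball contains no other $x_k$. The balls $B(x_i,r_i/3)$ are therefore disjoint. Since $r_i/3<L/2$, a quarter of each lies in $\Omega$, and $\rho\le4r_i/3$ there. Each ball contributes at least $\pi/64$ to $A$.

(b) Suppose that $A<\infty$, so that $\rho_0:=\inf\rho>0$. The closed sets

$$F_i=\{x\in\overline\Omega:\operatorname{dist}(x,\Omega\setminus U_i)\ge\rho_0\}\subset\overline{U_i}$$

cover $\overline\Omega$, and none meets two opposite sides. Lebesgue's covering theorem [10] states that three members of any such finite closed cover of a square have a common point. Nearby points of $\Omega$ then lie in three subdomains, contrary to $N_0\le2$. ∎

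## 4. The checkerboard decomposition

### 4.1. Dependence on the overlap and the subdomain size

Let $L=mH$ with an integer $m\ge2$, and let $0<\delta\le H/4$. Enlarge each of the $m^2$ grid squares by $\delta$ on every side, intersect with $\Omega$, and use four colors as in [4]. Then $N_0=4$ and (H) holds. Moreover, $\rho$ equals $\delta$ plus the distance to the interior grid lines. Integration gives

$$\frac{L^2}{4\delta H}\le A\le\frac{4L^2}{\delta H}.$$

The tensor-product partition of unity in [4] has $\mathcal E\le2L^2/(\delta H)$. Theorems 3.1 and 3.2 now give the following result.

**Corollary 4.1.** *If $L^2/(\delta H)\ge2^{15}$ and $0<Z\le\lambda^2L^2/(\delta H)$, then for both algorithms with this partition of unity, and for all $n\ge1$,*

$$W_n(Z)\asymp\min\Big\{Z,\frac{\lambda^2|\Omega|}{\alpha\,\delta H\,n}\Big\}$$

*with absolute constants.*

Thus the second term of (1.2) is too large by a factor of exactly the order $H/\delta$.

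### 4.2. Starting from zero

In a finite range of $n$, the lower bound is attained from $\mathbf p^0=0$ by simple images. In this subsection $V_0=\{0\}$.

For $\mathbf p\in H_0(\operatorname{div};\Omega)$, let $\bar p(s)=L^{-1}\int_0^Lp_1(s,x_2)\,dx_2$. Then $\bar p\in H_0^1(0,L)$, and for every interval $I$,

$$L\int_I|\bar p'|^2\le\|\operatorname{div}\mathbf p\|_{L^2(I\times(0,L))}^2.\tag{4.1}$$

**Lemma 4.2.** *For any image, every $\alpha$-descent run from $\mathbf p^0=0$ satisfies*

$$\sum_{i=1}^{m-1}\bar p^n(iH)^2\le\frac{4\alpha n\delta\,\zeta^0}{\lambda^2L}.$$

*Proof.* If $\mathbf e\in V_j$, then $\bar e$ vanishes at $iH-\delta$ or at $iH+\delta$. By (4.1), $\sum_i\bar e(iH)^2\le(\delta/L)\|\operatorname{div}\mathbf e\|^2$. The field $\mathbf p^n$ is a sum of $4n$ such corrections. Apply the Cauchy–Schwarz inequality and Definition 2.2(i). ∎

**Theorem 4.3.** *Let $1\le\alpha n\le L^2/(160\,\delta H)$, and put $Z_n=\lambda^2L^2/(\alpha\delta Hn)$. There is an image depending only on $x_1$, with $\|g\|_\infty\le\lambda/\delta$, such that $\mathbf p^0=0$ has $\zeta^0\le Z_n/32$ and every $\alpha$-descent run from zero satisfies*

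$$\|u^n-u^*\|^2\ge Z_n/10240.$$

*Proof.* We take $g=\lambda P'(x_1)$, with $P\in H_0^1(0,L)$ and $|P|\le1$. Then $\mathbf p^*=(P,0)$ and $u^*=0$. With $f=\bar p^n-P$, we have

$$\zeta^0=\lambda^2L\int|P'|^2,\qquad\|u^n-u^*\|^2\ge\lambda^2L\int|f'|^2.$$

Put $w=320\alpha n\delta$.

*Case 1: $w\le H/4$.* Let $P$ be piecewise linear, with value $1$ at each interior grid point $iH$, value $-1$ at $iH\pm w$, and value $0$ at $iH\pm2w$ and between these bumps. Then $\|g\|_\infty=2\lambda/w\le\lambda/\delta$ and $\zeta^0=10\lambda^2L(m-1)/w\le Z_n/32$.

Lemma 4.2 gives $\sum_i\bar p^n(iH)^2\le(m-1)/8$. So $|\bar p^n(iH)|\le1/2$ for at least half of the indices $i$. For these, $f(iH)\le-1/2$, while $f(iH\pm w)\ge0$ because $|\bar p^n|\le1$. Hence $\int|f'|^2\ge(m-1)/(4w)$, and the squared error is at least $Z_n/2560$.

*Case 2: $w>H/4$.* Let $P(s)=\sin(\pi ks/L)$, where

$$k=\min\Big\{m-1,\Big\lfloor\frac L{4\pi\sqrt{\alpha n\delta H}}\Big\rfloor\Big\}\ge1.$$

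Then $\|g\|_\infty\le\lambda/\delta$ and $\zeta^0=\pi^2\lambda^2k^2/2\le Z_n/32$. Lemma 4.2 gives $\sum_i\bar p^n(iH)^2\le m/8$.

The vector $(P(iH))_i$ has squared length $m/2$. It is an eigenvector of the Dirichlet matrix $\operatorname{tridiag}(-1,2,-1)$, with eigenvalue $4\sin^2(\pi k/2m)\ge4k^2/m^2$. The component of $(f(iH))_i$ along it has squared length at least $m/8$. Therefore

$$\int|f'|^2\ge\frac1H\sum_{i=0}^{m-1}\big|f((i+1)H)-f(iH)\big|^2\ge\frac{k^2}{2L},$$

and the squared error is at least $\lambda^2k^2/2$. If $k$ equals the floor in its definition, this is at least $Z_n/(128\pi^2)$. Otherwise $k=m-1\ge m/2$, and the inequality $H<1280\alpha n\delta$ gives the bound $Z_n/10240$. ∎

*Remark 4.1.* Lemma 4.2 also applies to each fixed image. Since $\|u^n-u^*\|\ge\lambda|\bar p^n(s)-\bar p^*(s)|$ for every $s$,

$$\|u^n-u^*\|\ge\lambda|\bar p^*(iH)|-2\sqrt{\alpha n\delta\,\zeta^0/L}.$$

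Suppose that the solution has nonzero mean flux through some vertical grid line. Fix $H$, $\alpha$, and a positive tolerance below $\lambda|\bar p^*(iH)|$. Together with Theorem 3.2, this inequality shows that either algorithm, started from zero with the tensor-product partition, reaches the tolerance after $\Theta(1/\delta)$ iterations as $\delta\to0$. The estimate (1.2) gives only $O(1/\delta^2)$.

## 5. Conclusion

For covers of a square with no small holes, bounded multiplicity, and $A\ge2^{13}$, the best constant in the data-uniform $n^{-1/2}$ estimate for PSC and SSC has order $\lambda\sqrt{A/\alpha}$, once the geometrically decaying initial error is set aside. No choice of partition of unity, local minimizers, or finite-dimensional coarse space lowers this order. We have not determined the sharp dependence on $N_0$. The results also leave room for faster asymptotic rates on a fixed image, and for momentum methods such as that of [11], which fall outside Definition 2.2.
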